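# Sharp Risk Bounds for Convex Distance Operator Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Distance Operator Transport (CDOT) is a convex alternative to Gromov–Wasserstein alignment due to Chung, Song, Kim and Park (2026). Their risk bound for $T$ Frank–Wolfe steps on $n$ samples needs four regularity assumptions and has order $n/T+n^{-1/d}$ in dimension $d$. We remove three of the assumptions and the factor $n$. For arbitrary measures on normed spaces or closed manifolds with smooth features, we then improve the bound to $1/T+n^{-2/d}$ when $d\ge5$, and to $1/T+n^{-1/2}$ when $d\le3$. The proof lifts the empirical plan along nearly martingale couplings. We also bound the error of the empirical cost when the spaces have no dimension restriction. The rate is $n^{-2/(d+2)}$ if only one space is $d$-dimensional, and $(\log^*n)^{-2}$ if both are arbitrary. The rates $n^{-2/d}$, $n^{-2/(d+2)}$ and $(\log^*n)^{-2}$ are sharp for every fusion weight in $(0,1)$, and the last is minimax over all estimators.

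## 1. Introduction

The Gromov–Wasserstein (GW) discrepancy and its fused version compare distributions on different metric-measure (mm) spaces (Mémoli, 2011; Vayer et al., 2020). Both lead to non-convex programs. Chung et al. (2026) obtain a convex program, CDOT, by measuring how far a coupling is from intertwining the distance operators of the two spaces.

Their main statistical result, Theorem 5.6, concerns the plan returned by $T$ Frank–Wolfe (FW) steps. The plan is lifted to the population spaces along $W_1$-optimal couplings, and its excess risk is shown to be at most
$$
\frac{32\alpha\,n}{T+3}+C\big(W_1(\mu,\hat\mu)+W_1(\nu,\hat\nu)\big). \tag{1}
$$
Here $n$ is the smaller sample size and $\alpha$ is the fusion weight. A bound of the same form holds for the error of the empirical cost. The hypotheses are non-atomic marginals, no ties between distances, Lipschitz features, and Lipschitz conditional laws for an unknown optimal plan. In $\mathbb R^d$, $d\ge3$, the statistical term has order $n^{-1/d}$. Over all mm spaces it gives no uniform rate.

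We improve both terms of (1), as Table 1 summarizes.

**Table 1.** Orders of the error, for $d\ge5$. The first two rows cover the lifted risk and the empirical cost, and the last two cover the cost. Dimension is meant in the sense of Definition 3.3.

| Setting | Chung et al. (2026) | This paper | Statistical term is sharp for |
|---|---|---|---|
| Lipschitz features | $n/T+W_1$, with three more assumptions | $1/T+W_1$ | – |
| Both spaces $d$-dimensional | $n/T+n^{-1/d}$ | $1/T+n^{-2/d}$ | all empirical plans, $\alpha<1$ |
| One space $d$-dimensional | no uniform rate | $1/T+n^{-2/(d+2)}$ | all empirical plans, $0<\alpha<1$ |
| Arbitrary spaces | no uniform rate | $1/T+(\log^*n)^{-2}$ | all estimators, $\alpha>0$ |

- **Assumptions.** We impose no condition on the marginals or on optimal plans.
- **Optimization error.** The FW error is at most $8\alpha/(T+3)$ for every sample size.
- **Statistical error.** In dimension $d\ge5$ the exponent doubles.
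- **Unrestricted spaces.** One finite-dimensional space is enough for a polynomial rate, and the cost is uniformly consistent even without one.

Section 2 sets up the problem and discusses earlier work. Section 3 studies the effect of changing a marginal, and Section 4 analyzes FW. The risk bounds are in Section 5, and open questions are in Section 6.

## 2. Preliminaries

### 2.1 Notations

Let $(\mathcal X,d_{\mathcal X})$ and $(\mathcal Y,d_{\mathcal Y})$ be compact metric spaces with continuous features $f_{\mathcal X},f_{\mathcal Y}$ taking values in $\mathcal M\subset\mathbb R^k$. The sets $\mathcal X,\mathcal Y,\mathcal M$ have diameter at most one. Write $\Pi(\mu,\nu)$ for the set of couplings of Borel probability measures $\mu$ and $\nu$, and put $c_f(x,y)=\|f_{\mathcal X}(x)-f_{\mathcal Y}(y)\|_2^2$.

For $\pi\in\Pi(\mu,\nu)$, let $\Gamma_\pi=\Gamma^{(1)}_\pi-\Gamma^{(2)}_\pi$, where
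$$
\Gamma^{(1)}_\pi(x,y)=\mathbb E_\pi[d_{\mathcal X}(x,X)\mid Y=y],\qquad
\Gamma^{(2)}_\pi(x,y)=\mathbb E_\pi[d_{\mathcal Y}(y,Y)\mid X=x].
$$
This is the kernel of $D_\mu T_\pi-T_\pi D_\nu$, where $D_\mu h=\int d_{\mathcal X}(\cdot,z)h(z)\mu(dz)$ and $T_\pi g=\mathbb E_\pi[g(Y)\mid X=\cdot\,]$. For $0\le\alpha\le1$, the CDOT objective is
$$
\mathcal L_\alpha(\pi)=(1-\alpha)\mathcal F(\pi)+\frac\alpha2\mathcal R(\pi),\qquad
\mathcal F(\pi)=\int c_f\,d\pi,\qquad
\mathcal R(\pi)=\|\Gamma_\pi\|^2_{L^2(\mu\otimes\nu)}.
$$
We always evaluate it with the marginals of its argument, so the same symbol denotes the empirical objective. Its minimum over $\Pi(\mu,\nu)$ is denoted by $V(\mu,\nu)$. The minimum is attained and the objective is convex on $\Pi(\mu,\nu)$ (Chung et al., 2026, Theorem 3.4).

The measures $\hat\mu,\hat\nu$ are empirical measures of sizes $n_X,n_Y\ge2$, and $n=\min\{n_X,n_Y\}$. Repeated points are merged into weighted atoms. In probabilistic statements the two samples are independent and i.i.d. We write $\log^*t$ for the number of applications of $\log$ needed to bring $t$ to at most one, and
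$$
r_d(n)=n^{-1/2}\ \ (d\le3),\qquad r_4(n)=n^{-1/2}\log n,\qquad r_d(n)=n^{-2/d}\ \ (d\ge5).
$$

### 2.2 Related Work

To our knowledge, (1) is the only previous risk bound for CDOT. The rate $r_d$ is known for smooth transport costs (Chizat et al., 2020; Manole and Niles-Weed, 2024), where $d$ can be the smaller of the two dimensions (Hundrieser et al., 2024). It is also known for GW costs (Zhang et al., 2024; Leung et al., 2026a,b). Those proofs use the regularity of dual potentials. The linearized CDOT cost contains conditional expectations under an optimal plan, for which no regularity is available, so our proof of this rate modifies couplings directly.

We use the barycentric duality of Gozlan et al. (2017), a quantitative form of Strassen's martingale theorem. Kim et al. (2024) study empirical versions of related convex-order problems, and Mroueh (2026) uses martingale gluing for a weak GW problem.

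Intertwining by Markov operators is the fractional isomorphism of Grebík and Rocha (2022), and Böker (2021) defines associated distances. Our arguments for arbitrary spaces borrow iterated refinement and layered constructions from the theory of regularity lemmas (Gowers, 1997; Fox and Lovász, 2017). The closest result there is the tower lower bound for degree-regular partitions of Garbe and Hladký (2024).

## 3. Proposed Method

### 3.1 The Drift of a Coupling

A Wasserstein bound charges a coupling for the length of each displacement. We show that, to first order, CDOT is affected only by the conditional mean of the displacement.

**Definition 3.1 (Drift cost).** Let $(X,X')$ have law $Q$ on $\mathcal X\times\mathcal X$. For a scalar or vector function $h$, put $\beta_Q(h)=\mathbb E\|\mathbb E[h(X')\mid X]-h(X)\|_2$. Define
$$
\begin{aligned}
\Delta(Q)={}&(1-\alpha)\Big(2\beta_Q(f_{\mathcal X})+\mathbb E\|f_{\mathcal X}(X')-f_{\mathcal X}(X)\|_2^2\Big)\\
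&+\alpha\Big(4\sup_{z\in\mathcal X}\beta_Q\big(d_{\mathcal X}(z,\cdot)\big)+\tfrac12\mathbb E\,d_{\mathcal X}(X,X')^2\Big).
\end{aligned}
$$
Let $\delta(\mu,\mu')$ be the larger of $\inf_{\Pi(\mu,\mu')}\Delta$ and $\inf_{\Pi(\mu',\mu)}\Delta$. The same notation is used on $\mathcal Y$.

**Theorem 3.2 (Change of marginal).** Let $(X,Y)\sim\pi$ and $(X,X')\sim Q$, with $X'$ and $Y$ conditionally independent given $X$. The law $\pi'$ of $(X',Y)$ satisfies
$$
\mathcal L_\alpha(\pi')\le\mathcal L_\alpha(\pi)+\Delta(Q).
$$
Consequently, for all $\mu,\mu',\nu$,
$$
|V(\mu,\nu)-V(\mu',\nu)|\le\delta(\mu,\mu')\le5\,\mathrm{TV}(\mu,\mu'). \tag{2}
$$

*Proof.* See Appendix B.1.

Theorem 3.2 needs no regularity of $\pi$. Adding noise to $X$ averages the conditional laws of $Y$, and averaging can only reduce the norm of $\Gamma^{(2)}_\pi$. This observation replaces the stability assumption behind (1).

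### 3.2 Nearly Martingale Couplings

We now describe spaces on which a single coupling makes all the drifts in Definition 3.1 small. Below, DC stands for difference of convex functions.

**Definition 3.3 (DC chart).** A *DC chart* of dimension $d$ and constant $L\ge1$ is a Borel map $\iota$ from $\mathcal X$ to the closed unit ball of $\mathbb R^d$ with the following property. Every function $d_{\mathcal X}(z,\cdot)$ and every coordinate of $f_{\mathcal X}$ has the form $(\phi-\psi)\circ\iota$, with $\phi,\psi:\mathbb R^d\to\mathbb R$ convex and $L$-Lipschitz. Given a chart, set
$$
\zeta(\mu,\mu')=\sup\Big\{\Big|\int\phi\circ\iota\;d(\mu-\mu')\Big|:\ \phi\text{ convex and 1-Lipschitz}\Big\}.
$$

**Lemma 3.4 (Examples).** The following spaces have DC charts.

1. A compact subset of a $d$-dimensional normed space, with features that extend to a $C^2$ map. The chart has dimension $d$.
2. The same set with arbitrary continuous features. The chart has dimension $d+k$.
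3. A compact subset of a closed connected smooth Riemannian $d$-manifold, with the geodesic distance of the manifold and features that extend to a $C^2$ map. The chart has dimension $d$.

*Proof.* See Appendix B.2.

**Theorem 3.5 (Nearly martingale coupling).** Suppose $\mathcal X$ has a DC chart with constant $L$. For all $\mu,\mu'$ there is $Q\in\Pi(\mu,\mu')$ with
$$
\Delta(Q)\le32kL^2\zeta(\mu,\mu'),\qquad \mathbb E_Q\,d_{\mathcal X}(X,X')^2\le16L^2\zeta(\mu,\mu').
$$

*Proof.* See Appendix B.3.

Theorem 3.5 replaces the Lipschitz test functions of $W_1$ by convex ones. Their metric entropy has half the exponent, which is the source of the faster rate.

## 4. Finite-Sample Estimation

We keep the algorithm of Chung et al. (2026). From any $\pi^{(0)}\in\Pi(\hat\mu,\hat\nu)$, it sets
$$
\pi^{(t+1)}=(1-\gamma_t)\pi^{(t)}+\gamma_t\sigma^{(t)},\qquad\gamma_t=\frac2{t+2},
$$
where $\sigma^{(t)}$ minimizes $\langle\nabla\mathcal L_\alpha(\pi^{(t)}),\sigma\rangle$ over $\Pi(\hat\mu,\hat\nu)$. Ties are broken measurably. The output is $\hat\pi=\pi^{(T)}$.

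**Theorem 4.1 (Optimization error).** For every $T\ge1$,
$$
0\le\mathcal L_\alpha(\hat\pi)-V(\hat\mu,\hat\nu)\le\frac{8\alpha}{T+3}.
$$

*Proof.* See Appendix B.4.

The proof is the standard curvature argument (Jaggi, 2013). The factor $n$ disappears because the curvature can be bounded through $|\Gamma_\pi|\le1$, without using the Frobenius norm of the plan.

## 5. Risk Consistency

Given $Q_X\in\Pi(\hat\mu,\mu)$ and $Q_Y\in\Pi(\hat\nu,\nu)$, the lift of an empirical plan $\sigma$ is
$$
\Phi(\sigma)(dx,dy)=\int Q_X(dx\mid\hat x)\,Q_Y(dy\mid\hat y)\,\sigma(d\hat x,d\hat y).
$$
Chung et al. (2026) use $W_1$-optimal $Q_X$ and $Q_Y$. We study the two errors
$$
\mathcal E_{\rm plan}=\mathcal L_\alpha(\Phi(\hat\pi))-V(\mu,\nu)\ge0,\qquad
\mathcal E_{\rm cost}=|\mathcal L_\alpha(\hat\pi)-V(\mu,\nu)|.
$$

**Theorem 5.1 (Deterministic error bound).** For all spaces, measures, samples and couplings $Q_X,Q_Y$,
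$$
\max\{\mathcal E_{\rm plan},\mathcal E_{\rm cost}\}\le\frac{8\alpha}{T+3}+\delta(\mu,\hat\mu)+\delta(\nu,\hat\nu)+\Delta(Q_X)+\Delta(Q_Y).
$$
If the features are $L_f$-Lipschitz and $Q_X,Q_Y$ are $W_1$-optimal, the right side is at most
$$
\frac{8\alpha}{T+3}+\big(6(1-\alpha)L_f+9\alpha\big)\big(W_1(\mu,\hat\mu)+W_1(\nu,\hat\nu)\big).
$$

**Corollary 5.2 (Risk consistency).** With continuous features and $W_1$-optimal $Q_X,Q_Y$, both errors tend to zero almost surely as $n_X,n_Y,T\to\infty$, at any relative speed.

*Proof.* See Appendix B.5 for both statements.

Theorem 5.1 implies (1) under only one of its four hypotheses, and Corollary 5.2 removes the earlier requirement $n/T\to0$. Using the couplings of Theorem 3.5 gives our main rate.

**Theorem 5.3 (Two finite-dimensional spaces).**

**(Upper bound).** Suppose both spaces have DC charts of dimension $d$ and constant $L$, and take $Q_X,Q_Y$ from Theorem 3.5. For all $\mu,\nu$ and $0\le\alpha\le1$,
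$$
\max\{\mathcal E_{\rm plan},\mathcal E_{\rm cost}\}\le\frac{8\alpha}{T+3}+64kL^2\big(\zeta(\mu,\hat\mu)+\zeta(\nu,\hat\nu)\big).
$$
The expectation of the last term is at most $C_dkL^2r_d(n)$.

**(Lower bound).** Let both spaces be the Euclidean cube $\mathcal U=[0,1/(2\sqrt d)]^d$, with the uniform measure and identity features. Then $\mathcal E_{\rm plan}$ and $\mathbb E\,\mathcal E_{\rm cost}$ are at least $c_d(1-\alpha)n^{-2/d}$. This holds for all $Q_X,Q_Y$, and with any empirical plan in place of $\hat\pi$.

*Proof.* See Appendix B.6.

For $d\ge5$, about $n^{2/d}$ iterations give error $O(n^{-2/d})$. The bound (1) asks for $n^{1+1/d}$ iterations to give $O(n^{-1/d})$. The new lift is still local, since its expected mean squared displacement is $O(n^{-2/d})$. Like the original lift, it does not depend on the plan.

For $d\ge5$ and $\alpha<1$, no other estimator of $V$ gains more than a logarithm over this class of spaces. Indeed, multiply the metric on $\mathcal U$ by an arbitrarily small $\varepsilon$ and keep the identity features. Then $V=(1-\alpha)W_2^2+O(\varepsilon^2)$, and the minimax error for the Euclidean $W_2^2$ on a cube is at least $c(n\log n)^{-2/d}$ (Manole and Niles-Weed, 2024, Theorem 22).

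The next two results allow spaces on which $W_1(\mu,\hat\mu)$ decays arbitrarily slowly.

**Theorem 5.4 (One finite-dimensional space).** Let $d\ge5$.

**(Upper bound).** Suppose $\mathcal Y$ has a DC chart of dimension $d$ and constant $L$. For every $\mathcal X$ and all $\mu,\nu,\alpha$,
$$
\mathbb E\,\mathcal E_{\rm cost}\le\frac{8\alpha}{T+3}+C_dkL^2\big(n_X^{-2/(d+2)}+n_Y^{-2/d}\big).
$$

**(Lower bound).** Let $0<\alpha<1$, and let $(\mathcal Y,\nu)$ be the cube of Theorem 5.3. For all large $n=n_X=n_Y$ there is a space $(\mathcal X,\mu)$ such that, with probability at least $1/2$,
$$
V(\hat\mu,\hat\nu)-V(\mu,\nu)\ge c_{d,\alpha}\,n^{-2/(d+2)}.
$$

*Proof.* See Appendix B.7.

This rate is faster than $n^{-1/d}$ even though $\mathcal X$ is unrestricted. Its exponent reflects a tradeoff. Averaging over neighborhoods of radius $h$ in $\mathcal Y$ costs $h^2$, and leaves a variance of order $1/(nh^d)$ in the conditional expectations.

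**Theorem 5.5 (Arbitrary spaces).**

**(Upper bound).** For all spaces and all $\mu,\nu,\alpha$,
$$
\mathbb E\,\mathcal E_{\rm cost}\le\frac{8\alpha}{T+3}+\frac{C_k}{(\log^*n)^2}.
$$

**(Lower bound).** For all large $n=n_X=n_Y$ there is a finite space $\mathcal X=\mathcal Y$, with constant features, on which every estimator $\hat V$ satisfies
$$
\sup_{\mu,\nu}\mathbb E|\hat V-V(\mu,\nu)|\ge\frac{c\,\alpha}{(\log^*n)^2}.
$$

*Proof.* See Appendix B.8.

For fixed $k$ and $\alpha>0$, the distribution-free sample complexity of the CDOT cost at accuracy $\varepsilon$ is therefore a tower of exponentials of height $\Theta(\varepsilon^{-1/2})$.

## 6. Discussion

The empirical CDOT problem has an optimization error independent of the sample size. Its statistical error falls into three regimes, according to whether two, one or none of the spaces are finite-dimensional.

The results have two limitations. First, the rate $n^{-2/d}$ uses a DC chart, which asks more of the features than Lipschitz continuity, and its version for plans uses the new lift. For Lipschitz features and the original lift we claim only Theorem 5.1. Second, Theorems 5.4 and 5.5 concern the cost and not the lifted plan.

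The lower bounds in Theorems 5.3 and 5.4 use the feature term, so the exact polynomial rates at $\alpha=1$ remain open. We also do not know whether a debiased estimator can improve on Theorem 5.4.

## Appendix A. Useful Lemmas

Sections A.3–A.5 are needed only for Theorems 5.4 and 5.5.

### A.1 Known Results

**Lemma A.1 (Gozlan et al., 2017, Theorem 2.11 and Section 3).** For compactly supported probability measures $\lambda,\lambda'$ on $\mathbb R^d$,
$$
\min_{U\sim\lambda,\ U'\sim\lambda'}\mathbb E\big\|\mathbb E[U'\mid U]-U\big\|_2=\sup\Big\{\int\phi\,d(\lambda-\lambda'):\ \phi\text{ convex and 1-Lipschitz}\Big\}.
$$

The minimum is attained because the objective is a supremum of weakly continuous functionals, namely $\mathbb E\langle v(U),U'-U\rangle$ for continuous $v$ with $\|v\|_2\le1$.

**Lemma A.2 (Bronshtein, 1976; Chizat et al., 2020).** Let $\hat\lambda$ be the empirical measure of $n\ge2$ i.i.d. draws from a probability measure $\lambda$ on the unit ball of $\mathbb R^d$. Then $\mathbb E\sup_\phi|\int\phi\,d(\hat\lambda-\lambda)|\le C_dr_d(n)$, where $\phi$ ranges over convex 1-Lipschitz functions.

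**Lemma A.3 (Kellerer, 1984; Beiglböck and Schachermayer, 2011).** For bounded Borel $\ell$ on $\mathcal X\times\mathcal Y$,
$$
\inf_{\pi\in\Pi(\mu,\nu)}\int\ell\,d\pi=\sup\Big(\int\phi\,d\mu+\int\psi\,d\nu\Big),
$$
where the supremum is over integrable Borel functions with $\phi(x)+\psi(y)\le\ell(x,y)$ for all $x,y$.

### A.2 Two Identities

Let $\pi\in\Pi(\mu,\nu)$. Norms and inner products of kernels are those of $L^2(\mu\otimes\nu)$. Expanding the square and disintegrating gives
$$
\mathcal R=\mathcal A+\mathcal B-2\mathcal C,\qquad
\mathcal A(\pi)=\|\Gamma_\pi^{(1)}\|^2,\quad
\mathcal B(\pi)=\|\Gamma_\pi^{(2)}\|^2,\quad
\mathcal C(\pi)=\iint d_{\mathcal X}d_{\mathcal Y}\,d\pi\,d\pi. \tag{3}
$$
For bounded Borel $G$, disintegration also gives
$$
\langle G,\Gamma_\pi\rangle=\int c_G^{\mu,\nu}\,d\pi,\qquad
c_G^{\mu,\nu}(x,y)=\int d_{\mathcal X}(x,z)G(z,y)\,\mu(dz)-\int G(x,w)d_{\mathcal Y}(w,y)\,\nu(dw). \tag{4}
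$$

### A.3 Sampling a Diffuse Plan

If $\pi$ has density $\rho$ with respect to $\mu\otimes\nu$, put $\chi(\pi)=\|\rho\|^2\ge1$. Suppose $\pi(\cdot\mid x)$ is constant on each cell of a partition with $N$ cells. Then $\rho(x,y)\le1/\mu(A)$ for $x$ in the cell $A$, so $\chi(\pi)=\int\rho\,d\pi\le N$. By symmetry, $\chi(\pi)\le N$ also holds when $\nu$ is supported on $N$ points.

**Lemma A.4 (Sampling).** Let $\chi(\pi)<\infty$, let $X_1,\dots,X_n$ be i.i.d. from $\mu$, and let $\tilde\pi=\frac1n\sum_i\delta_{X_i}\otimes\pi(\cdot\mid X_i)$. If $\tilde\nu$ is the second marginal of $\tilde\pi$, then
$$
\mathbb E\,\mathcal L_\alpha(\tilde\pi)\le\mathcal L_\alpha(\pi)+\frac{4\chi(\pi)}n,\qquad
\mathbb E\,\mathrm{TV}(\tilde\nu,\nu)\le\sqrt{\chi(\pi)/n}.
$$

*Proof.* Fix $y$ and write $\gamma=\Gamma^{(1)}_\pi(X_1,y)$, $v=\int\rho(x,y)^2\mu(dx)$, and
$$
s=\frac1n\sum_i\rho(X_i,y),\qquad u=\frac1n\sum_i\rho(X_i,y)\big(d_{\mathcal X}(X_1,X_i)-\gamma\big).
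$$
Then $\tilde\nu=s\nu$ and $\mathbb E(s-1)^2\le v/n$, which proves the second claim.

Since $\Gamma^{(1)}_{\tilde\pi}(X_1,y)=\gamma+u/s$, exchangeability gives, with $0/0=0$,
$$
\mathbb E\,\mathcal A(\tilde\pi)=\int\mathbb E\big[s\gamma^2+2\gamma u+u^2/s\big]\,\nu(dy).
$$
Separating the term $i=1$ of $s$ gives $\mathbb E[s\gamma^2]\le\mathbb E\gamma^2+1/n$. Given $X_1$, the terms of $u$ with $i\ge2$ are independent and centered, and the term $i=1$ is nonpositive. Hence $\mathbb E[\gamma u]\le0$ and $\mathbb Eu^2\le v/n$.

If $s\ge1/2$, then $u^2/s\le2u^2$. If $s<1/2$, then $|u|\le s$ gives $u^2/s\le s\le2(s-1)^2$. Thus $\mathbb E[u^2/s]\le4v/n$, and
$$
\mathbb E\,\mathcal A(\tilde\pi)\le\mathcal A(\pi)+(4\chi(\pi)+1)/n.
$$

Both $\mathcal B(\tilde\pi)$ and $\mathcal C(\tilde\pi)$ have the form $n^{-2}\sum_{i,j}g(X_i,X_j)$ with $0\le g\le1$. Their off-diagonal terms have means $\mathcal B(\pi)$ and $\mathcal C(\pi)$, so each has bias at most $1/n$ in absolute value. By (3), $\mathbb E\,\mathcal R(\tilde\pi)\le\mathcal R(\pi)+8\chi(\pi)/n$. Finally, $\mathbb E\,\mathcal F(\tilde\pi)=\mathcal F(\pi)$. ∎

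### A.4 Reduction to the Upward Bias

**Lemma A.5.** Let $\hat\mu$ be the empirical measure of $n\ge2$ i.i.d. draws from $\mu$. For every $\nu$, with an absolute constant $C$,
$$
\mathbb E|V(\hat\mu,\nu)-V(\mu,\nu)|\le\big(\mathbb EV(\hat\mu,\nu)-V(\mu,\nu)\big)_++C\sqrt{\log n/n}.
$$

*Proof.* By (2), changing one sample point changes $V(\hat\mu,\nu)$ by at most $5/n$. Its variance is therefore $O(1/n)$, by the Efron–Stein inequality. It remains to bound its mean from below.

Let $\pi^*$ be optimal for $(\mu,\nu)$. Let $G$ be a Borel version of $\Gamma_{\pi^*}$ with $|G|\le1$, and put $\ell=(1-\alpha)c_f+\alpha c_G^{\mu,\nu}$. By (4), first-order optimality says that $\pi^*$ minimizes $\int\ell\,d\pi$ over $\Pi(\mu,\nu)$. The minimum equals $V(\mu,\nu)+\frac\alpha2\|G\|^2_{\mu\otimes\nu}$. Choose $\phi,\psi$ in Lemma A.3 within $1/n$ of this value.

For $\sigma\in\Pi(\hat\mu,\nu)$, we have $\frac12\|\Gamma_\sigma\|^2\ge\langle G,\Gamma_\sigma\rangle-\frac12\|G\|^2$ in $L^2(\hat\mu\otimes\nu)$. With (4), this gives
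$$
\mathcal L_\alpha(\sigma)\ge\int\phi\,d\hat\mu+\int\psi\,d\nu-\frac\alpha2\|G\|^2_{\hat\mu\otimes\nu}-\alpha\int Z\,d\sigma,
$$
where $Z(x,y)=\int d_{\mathcal X}(x,z)G(z,y)\,(\mu-\hat\mu)(dz)$. The first three terms together have expectation at least $V(\mu,\nu)-1/n$.

Since $\sigma\le\sum_i\delta_{X_i}\otimes\nu$, Jensen's inequality gives, for $t>0$,
$$
\int Z\,d\sigma\le\frac1t\log\sum_i\int e^{tZ(X_i,y)}\,\nu(dy).
$$
The right side does not depend on $\sigma$. Hoeffding's lemma, applied conditionally on $X_i$, gives $\mathbb Ee^{tZ(X_i,y)}\le e^{t/n+t^2/(2n)}$. The right side thus has expectation at most $\frac{\log n}t+\frac1n+\frac t{2n}$. Take $t=\sqrt{2n\log n}$. ∎

### A.5 Smoothing an Arbitrary Plan

**Lemma A.6 (Smoothing).** For every integer $m\ge2$ and every $\pi\in\Pi(\mu,\nu)$, there is $\bar\pi\in\Pi(\mu,\nu)$ with
$$
\mathcal L_\alpha(\bar\pi)\le\mathcal L_\alpha(\pi)+11/m^2,\qquad\log^*\big(\chi(\bar\pi)^2\big)\le m+C_k\log m.
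$$

*Proof.* **Step 1: Partitions.** Put $\eta=m^{-4}$ and $M_0=\lceil\sqrt k\,m^4\rceil^k$. Choose a Borel partition $\mathcal P_0$ of $\mathcal X$ with at most $M_0$ cells, on each of which $f_{\mathcal X}$ oscillates by at most $\eta$.

For a cell $A$ of positive mass, write $d_A(x)=\int d_{\mathcal X}(x,z)\mu(dz\mid A)$. Obtain $\mathcal P_{i+1}$ by refining $\mathcal P_i$ so that all the $[0,1]$-valued functions $d_A$ and $D_\mu d_A$, $A\in\mathcal P_i$, oscillate by at most $\eta$ on each new cell. We can arrange $|\mathcal P_{i+1}|\le|\mathcal P_i|\,m^{8|\mathcal P_i|}$.

Hence $|\mathcal P_i|\le M_i$, where $M_{i+1}=\exp(M_i^2)$. Since $4M_{i+1}^2\le\exp(4M_i^2)$, we get $\log^*(M_{m-1}^2)\le m+C_k\log m$.

**Step 2: Almost orthogonal increments.** For $0\le i<m$, let $P_i$ be conditional expectation on $\mathcal P_i$ in $L^2(\mu)$, and let
$$
\pi_i=\sum_{A\in\mathcal P_i}\mu(\cdot\mid A)\otimes\pi(A\times\cdot).
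$$
Null cells are omitted from sums. Set $\pi_m=\pi$, $P_m=I$ and $P_{-1}=0$. Then $T_{\pi_i}=P_iT_\pi$ for $0\le i\le m$.

Write $\Gamma_i=\Gamma_{\pi_i}$, $\Gamma_{-1}=0$ and $E_i=\Gamma_i-\Gamma_{i-1}$. The operators $S_i=P_i-P_{i-1}$ are mutually orthogonal projections summing to $I$, and $T_\pi$ is a contraction. Therefore
$$
\sum_{i=0}^m\|E_i\|^2\le2\sum_i\|D_\mu S_i\|_{\rm HS}^2+2\sum_i\|S_iT_\pi D_\nu\|_{\rm HS}^2\le4. \tag{5}
$$

Let $i\le m-2$ and $g_A(y)=\mathbb E_\pi[d_{\mathcal Y}(y,Y)\mid X\in A]$. With sums over $A\in\mathcal P_i$,
$$
\Gamma_i(x,y)=\sum_A\big[\pi(A\mid y)\,d_A(x)-\mathbb I_A(x)g_A(y)\big],
$$
$$
\int d_{\mathcal X}(x,z)\Gamma_i(z,y)\,\mu(dz)=\sum_A\big[\pi(A\mid y)\,(D_\mu d_A)(x)-\mu(A)d_A(x)g_A(y)\big].
$$
As $x$ ranges over a cell of $\mathcal P_{i+1}$, these expressions oscillate by at most $\eta$ and $2\eta$. So $c^{\mu,\nu}_{\Gamma_i}(\cdot,y)$ oscillates by at most $3\eta$ there.

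For $j>i$ and $B\in\mathcal P_{i+1}$, we have $\pi_j(B\times\cdot)=\pi(B\times\cdot)$. By (4), $|\langle\Gamma_i,E_j\rangle|\le3\eta$ whenever $j\ge i+2$. It follows that
$$
|\langle E_i,E_j\rangle|\le6\eta\qquad(|i-j|\ge2). \tag{6}
$$

**Step 3: Averaging.** The following calculation is a discrete form of the IMS localization formula (Cycon et al., 1987). Let $\theta=\arccos(0)/m\le2/m$, and define the convex combination
$$
\bar\pi=\sum_{i=0}^{m-1}\big(\cos(i\theta)-\cos((i+1)\theta)\big)\,\pi_i .
$$
Its kernel is constant on the cells of $\mathcal P_{m-1}$, so $\chi(\bar\pi)\le M_{m-1}$. Summation by parts gives $\Gamma_{\bar\pi}=\sum_{i=0}^m\cos(i\theta)E_i$. By (5) and (6),
$$
\begin{aligned}
\mathcal R(\bar\pi)&\le\Big\|\sum_i\cos(i\theta)E_i\Big\|^2+\Big\|\sum_i\sin(i\theta)E_i\Big\|^2\\
&=\mathcal R(\pi)-\sum_{i,j}\big(1-\cos((i-j)\theta)\big)\langle E_i,E_j\rangle\\
&\le\mathcal R(\pi)+4\theta^2+6\eta m^2\le\mathcal R(\pi)+22/m^2 .
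\end{aligned}
$$
The choice of $\mathcal P_0$ gives $\mathcal F(\bar\pi)\le\mathcal F(\pi)+2\eta$, and the lemma follows. ∎

## Appendix B. Proofs

### B.1 Proof for Theorem 3.2

Let $\mu,\mu',\nu$ be the laws of $X,X',Y$.

**Step 1: Features.** With $\xi=f_{\mathcal X}(X')-f_{\mathcal X}(X)$,
$$
\mathcal F(\pi')-\mathcal F(\pi)=2\,\mathbb E\langle\xi,f_{\mathcal X}(X)-f_{\mathcal Y}(Y)\rangle+\mathbb E\|\xi\|_2^2\le2\beta_Q(f_{\mathcal X})+\mathbb E\|\xi\|_2^2,
$$
because $\mathbb E[\xi\mid X,Y]=\mathbb E[\xi\mid X]$.

**Step 2: Structure.** Put $b=\sup_z\beta_Q(d_{\mathcal X}(z,\cdot))$. We treat the three terms of (3) separately.

For each $y$, we have $\Gamma^{(2)}_{\pi'}(X',y)=\mathbb E[\Gamma_\pi^{(2)}(X,y)\mid X']$. Jensen's inequality gives $\mathcal B(\pi')\le\mathcal B(\pi)$.

Next take two independent copies of $(X',X,Y)$, so that $\mathcal C(\pi')=\mathbb E[d_{\mathcal X}(X_1',X_2')d_{\mathcal Y}(Y_1,Y_2)]$. Conditioning on the second copy and on $(X_1,Y_1)$ shows that replacing $X_1'$ by $X_1$ changes this by at most $b$. Replacing $X_2'$ by $X_2$ changes it by at most $b$ again. Thus $|\mathcal C(\pi')-\mathcal C(\pi)|\le2b$.

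For $\mathcal A$, write $\gamma=\Gamma^{(1)}_\pi$ and $\gamma'=\Gamma^{(1)}_{\pi'}$. Conditional independence gives $\int|\gamma'(z,y)-\gamma(z,y)|\,\nu(dy)\le b$ for every $z$. Both functions take values in $[0,1]$, so
$$
\mathcal A(\pi')\le\iint\gamma^2\,d\mu'\,d\nu+2b.
$$
For fixed $y$, the function $h=\gamma(\cdot,y)$ is an average of distance functions. Hence it is 1-Lipschitz and $\beta_Q(h)\le b$. Therefore
$$
\mathbb E[h(X')^2-h(X)^2]=2\,\mathbb E[h(X)(h(X')-h(X))]+\mathbb E(h(X')-h(X))^2\le2b+\mathbb E\,d_{\mathcal X}(X,X')^2.
$$
Integrating over $y$ and collecting terms gives $\mathcal R(\pi')\le\mathcal R(\pi)+8b+\mathbb E\,d_{\mathcal X}(X,X')^2$. With Step 1, this proves the first claim.

**Step 3: Values.** Apply the first claim to optimal plans, in both directions, to get the first inequality in (2). For the second, $\Delta(Q)\le5\,\mathbb P(X\ne X')$, and we take a maximal coupling. ∎

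### B.2 Proof for Lemma 3.4

A convex Lipschitz function on a ball extends to $\mathbb R^d$ with the same properties. A $C^2$ function on a closed ball becomes convex after adding a multiple of $\|u\|_2^2$. So $C^2$ features have the required form.

For (1), John's theorem gives linear coordinates with $\|u\|_2\le\|u\|\le\sqrt d\,\|u\|_2$. Fix $x_0\in\mathcal X$ and take $\iota(x)=x-x_0$. The distance functions are convex and $\sqrt d$-Lipschitz. For (2), take $\iota(x)=\frac12(x-x_0,\,f_{\mathcal X}(x)-f_{\mathcal X}(x_0))$.

For (3), we may assume that $\mathcal X$ is the whole manifold. Let $r>0$ be smaller than the injectivity radius. Cover $\mathcal X$ by finitely many closed coordinate balls $K_j=\xi_j(B_j)$ of diameter at most $r/2$. After rescaling and translating, the $B_j$ are disjoint closed balls inside the unit ball. Set $\iota(x)=\xi_j^{-1}(x)$ for the least $j$ with $x\in K_j$.

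We separate nearby and distant points $z$, as do Leung et al. (2026b). If $d_{\mathcal X}(z,K_j)\le r/2$, then on $B_j$,
$$
d_{\mathcal X}(z,\xi_j(u))=\max_{|v|=1}\langle v,\exp_z^{-1}\xi_j(u)\rangle .
$$
Otherwise every minimizing geodesic from $z$ to a point of $K_j$ meets $\{w:d_{\mathcal X}(w,K_j)=r/2\}$, and
$$
d_{\mathcal X}(z,\xi_j(u))=\min_{w:\ d_{\mathcal X}(w,K_j)=r/2}\big\{d_{\mathcal X}(z,w)+d_{\mathcal X}(w,\xi_j(u))\big\}.
$$
In both formulas the functions being optimized are uniformly bounded in $C^2(B_j)$. Adding or subtracting a fixed multiple of $\|u\|_2^2$ therefore makes the distance convex or concave. So on each $B_j$ it is a difference of convex functions that are uniformly bounded and uniformly Lipschitz.

It remains to combine the pieces. Given such convex functions $\phi_j$, extended to $\mathbb R^d$, put $g_j=\phi_j+\Lambda\operatorname{dist}(\cdot,B_j)$. For a sufficiently large fixed $\Lambda$, the function
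$$
\min_jg_j=\sum_jg_j-\max_j\sum_{l\ne j}g_l
$$
equals $\phi_j$ on $B_j$, and it is a difference of convex Lipschitz functions. Apply this to both convex parts of each distance function and of each feature coordinate. ∎

### B.3 Proof for Theorem 3.5

Definition 3.3 with $z=x$ gives $d_{\mathcal X}(x,x')\le2L\|\iota(x)-\iota(x')\|_2$. So $\iota$ has a Lipschitz inverse on its image, and couplings of $\iota_\#\mu$ and $\iota_\#\mu'$ pull back to $\mathcal X$.

Write $\zeta=\zeta(\mu,\mu')$. By Lemma A.1 there is $Q\in\Pi(\mu,\mu')$ such that $U=\iota(X)$, $U'=\iota(X')$ and $B=\mathbb E[U'\mid U]-U$ satisfy $\mathbb E\|B\|_2\le\zeta$.

Let $\phi$ be convex and 1-Lipschitz, and put $J=\mathbb E[\phi(U')\mid U]-\phi(U)$. Jensen's inequality gives $J\ge-\|B\|_2$, while $\mathbb EJ\le\zeta$ by the definition of $\zeta$. Hence
$$
\mathbb E|J|=\mathbb EJ+2\,\mathbb EJ_-\le3\zeta .
$$
Every distance function and every feature coordinate therefore has drift at most $6L\zeta$.

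The function $\|u\|_2^2$ is convex and 2-Lipschitz on the unit ball, so
$$
\mathbb E\|U'-U\|_2^2=\mathbb E\|U'\|_2^2-\mathbb E\|U\|_2^2-2\,\mathbb E\langle U,B\rangle\le4\zeta .
$$
Thus $\mathbb E\,d_{\mathcal X}(X,X')^2\le16L^2\zeta$ and $\mathbb E\|f_{\mathcal X}(X')-f_{\mathcal X}(X)\|_2^2\le16kL^2\zeta$. Altogether,
$$
\Delta(Q)\le(1-\alpha)(12kL+16kL^2)\zeta+\alpha(24L+8L^2)\zeta\le32kL^2\zeta.\qquad∎
$$

### B.4 Proof for Theorem 4.1

For fixed marginals, $\Gamma_\pi$ is affine in $\pi$. Hence
$$
\mathcal L_\alpha(\pi+\gamma(\sigma-\pi))=\mathcal L_\alpha(\pi)+\gamma\langle\nabla\mathcal L_\alpha(\pi),\sigma-\pi\rangle+\frac{\alpha\gamma^2}2\|\Gamma_\sigma-\Gamma_\pi\|^2,
$$
and the last squared norm is at most 4. Let $h_t=\mathcal L_\alpha(\pi^{(t)})-V(\hat\mu,\hat\nu)$. Convexity and the choice of $\sigma^{(t)}$ give $h_{t+1}\le(1-\gamma_t)h_t+2\alpha\gamma_t^2$. In particular $h_1\le2\alpha$. If $h_t\le8\alpha/(t+3)$, then
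$$
h_{t+1}\le8\alpha\,\frac{t^2+3t+3}{(t+2)^2(t+3)}\le\frac{8\alpha}{t+4}.\qquad∎
$$

### B.5 Proof for Theorem 5.1 and Corollary 5.2

Theorem 4.1 and two applications of (2) give
$$
\mathcal E_{\rm cost}\le\frac{8\alpha}{T+3}+\delta(\mu,\hat\mu)+\delta(\nu,\hat\nu).
$$
Applying Theorem 3.2 to each coordinate in turn gives $\mathcal L_\alpha(\Phi(\hat\pi))\le\mathcal L_\alpha(\hat\pi)+\Delta(Q_X)+\Delta(Q_Y)$. This proves the first bound.

For every $Q$, Jensen's inequality and the diameter bounds give
$$
\Delta(Q)\le3(1-\alpha)\,\mathbb E\|f_{\mathcal X}(X')-f_{\mathcal X}(X)\|_2+\tfrac92\alpha\,\mathbb E\,d_{\mathcal X}(X,X').
$$
Using a $W_1$-optimal coupling in both directions proves the second bound. By uniform continuity of the features, the same display shows that all the terms $\Delta$ and $\delta$ vanish as the $W_1$ distances tend to zero. Empirical measures on a compact space converge in $W_1$ almost surely, which proves the corollary. ∎

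### B.6 Proof for Theorem 5.3

The upper bound follows from Theorems 5.1 and 3.5 and Lemma A.2.

For the lower bound, $V(\mu,\nu)=0$, and we may assume $n=n_X$. If $c>0$ is small enough in terms of $d$, then $n$ balls of radius $cn^{-1/d}$ cover at most half of $\mathcal U$. So every set $S\subset\mathbb R^d$ with at most $n$ points satisfies
$$
\int\operatorname{dist}(u,S)^2\,\mu(du)\ge c_dn^{-2/d}. \tag{7}
$$
Under any lift of any empirical plan, $X$ and $Y$ are conditionally independent given the sample point $\hat X$. Thus $\mathbb E\|X-Y\|_2^2\ge\mathbb E\|X-\mathbb E[X\mid\hat X]\|_2^2$. The conditional mean takes at most $n$ values, so (7) bounds $\mathcal E_{\rm plan}$ from below.

Every empirical plan has feature cost at least $n_Y^{-1}\sum_j\min_i\|Y_j-X_i\|_2^2$. Conditioning on the $X_i$ and applying (7) bounds $\mathbb E\,\mathcal E_{\rm cost}$ from below. ∎

### B.7 Proof for Theorem 5.4

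**Step 1: Upper bound.** Let $N=\lceil n_X^{d/(d+2)}\rceil$. By Lemma A.2, some measure $\nu_N$ on at most $N$ points of $\mathcal Y$ satisfies $\zeta(\nu,\nu_N)\le C_dN^{-2/d}$. Let $\pi$ be optimal for $(\mu,\nu_N)$, so that $\chi(\pi)\le N$. Form $\tilde\pi\in\Pi(\hat\mu,\tilde\nu)$ as in Lemma A.4.

Draw $Y_i'\sim\pi(\cdot\mid X_i)$, conditionally independently. The $Y_i'$ are i.i.d. from $\nu_N$, and $\tilde\nu$ is the conditional mean of their empirical measure given the $X_i$. Jensen's inequality and Lemma A.2 give $\mathbb E\,\zeta(\tilde\nu,\nu_N)\le C_dn_X^{-2/d}$.

Now apply (2) and Theorem 3.5 on $\mathcal Y$, together with Lemma A.4:
$$
\begin{aligned}
\mathbb EV(\hat\mu,\nu)&\le\mathbb E\,\mathcal L_\alpha(\tilde\pi)+32kL^2\,\mathbb E\,\zeta(\tilde\nu,\nu)\\
&\le V(\mu,\nu)+\frac{4N}{n_X}+32kL^2\big(2\zeta(\nu,\nu_N)+\mathbb E\,\zeta(\tilde\nu,\nu_N)\big).
\end{aligned}
$$
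The excess is at most $C_dkL^2n_X^{-2/(d+2)}$. By Lemma A.5, so is $\mathbb E|V(\hat\mu,\nu)-V(\mu,\nu)|$, after enlarging $C_d$. Finally, $|V(\hat\mu,\hat\nu)-V(\hat\mu,\nu)|\le32kL^2\zeta(\nu,\hat\nu)$. Lemma A.2 and Theorem 4.1 complete the upper bound.

**Step 2: The example.** Choose $q$ with $2^q\ge n^3$. On $\mathbb F_2^q$, define $w(z,z)=0$ and $w(z,z')=\frac38+\frac18(-1)^{z\cdot z'}$ for $z\ne z'$. This is a metric because its nonzero values lie in $[\frac14,\frac12]$.

Give $\mathcal X=\mathcal U\times\mathbb F_2^q$ the uniform measure, the metric $\|u-u'\|_2+w(z,z')$, and the feature $f_{\mathcal X}(u,z)=u$. The plan that matches $(u,z)$ to $u$ has zero feature cost and $\Gamma((u,z),y)=\mathbb E\,w(z,Z)$, with $Z$ uniform. Hence
$$
V(\mu,\nu)\le\tfrac\alpha2\cdot\tfrac9{64}+O(2^{-q}). \tag{8}
$$

Write $X_i=(U_i,Z_i)$. Define $H_{li}=(-1)^{Z_l\cdot Z_i}$ for $l\ne i$, $H_{ii}=-3$, and $\Sigma=H^\top H/n$. Let $\epsilon_n=C\sqrt{\log n/n}$ with $C$ large. With probability $1-o(1)$, the $Z_i$ are distinct, and
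$$
\max_{i\ne j}|\Sigma_{ij}|\le\epsilon_n,\qquad
\Big|\iint d_{\mathcal X}\,d\hat\mu\,d\hat\mu-\iint d_{\mathcal Y}\,d\hat\nu\,d\hat\nu-\tfrac38\Big|\le\epsilon_n. \tag{9}
$$
The first bound follows from Hoeffding's inequality, since given $Z_i\ne Z_j$ the products $H_{li}H_{lj}$, $l\ne i,j$, are independent uniform signs. The second follows from the bounded differences inequality. We work on this event.

**Step 3: Every empirical plan is costly.** Let $\sigma\in\Pi(\hat\mu,\hat\nu)$ and $p_i(y)=\sigma(\{X_i\}\mid y)$. Then $\Gamma_\sigma=\frac38+\Theta+\Xi$, where
$$
\Xi(X_l,y)=\tfrac18\sum_iH_{li}p_i(y),\qquad
\Theta(X_l,y)=\mathbb E_\sigma[\|U_l-U\|_2\mid Y=y]-\mathbb E_\sigma[\|y-Y\|_2\mid X=X_l].
$$
Comparing both terms of $\Theta$ with $\|U_l-y\|_2$ gives $\|\Theta\|^2\le4\mathcal F(\sigma)$. Therefore $\|\Xi\|^2\le2\|\Theta+\Xi\|^2+8\mathcal F(\sigma)$.

The mean of $\Gamma_\sigma$ is the difference of the double integrals in (9). Since also $\Sigma_{ii}\ge1$, we obtain
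$$
\mathcal R(\sigma)\ge\tfrac9{64}+\|\Theta+\Xi\|^2-\epsilon_n,\qquad
64\|\Xi\|^2=\int p^\top\Sigma p\,d\hat\nu\ge\int\sum_ip_i^2\,d\hat\nu-\epsilon_n .
$$
Combining these bounds with (8) and $0<\alpha<1$ gives
$$
\mathcal L_\alpha(\sigma)-V(\mu,\nu)\ge c_\alpha\int\sum_i\big(p_i(y)\|U_i-y\|_2^2+p_i(y)^2\big)\,\hat\nu(dy)-O(\epsilon_n).
$$

Put $h=n^{-1/(d+2)}$, and let $N(y)$ count the $U_i$ within distance $h$ of $y$. If these points carry at most half the mass of $p(y)$, the integrand is at least $h^2/2$. Otherwise it is at least $1/(4N(y))$, by Cauchy–Schwarz.

We have $\mathbb E\int N\,d\hat\nu\le C_dnh^d=C_dh^{-2}$. By Markov's inequality, with probability at least $3/4$, at least half of the $Y_j$ satisfy $N(Y_j)\le8C_dh^{-2}$. On that event the integral is at least $c_dh^2$ for every $\sigma$. Since $\epsilon_n=o(h^2)$, the lower bound follows. ∎

### B.8 Proof for Theorem 5.5

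**Step 1: Upper bound.** We may assume that $n$ is large in terms of $k$, since $0\le\mathcal L_\alpha\le1$. Apply Lemma A.6 to an optimal plan, with $m=\lfloor\frac12\log^*n_X\rfloor$. Then $m+C_k\log m<\log^*n_X$, so $\chi(\bar\pi)\le\sqrt{n_X}$. Lemma A.4 and (2) give
$$
\mathbb EV(\hat\mu,\nu)\le V(\mu,\nu)+11m^{-2}+4n_X^{-1/2}+5n_X^{-1/4}.
$$
By Lemma A.5, $\mathbb E|V(\hat\mu,\nu)-V(\mu,\nu)|\le C_k(\log^*n_X)^{-2}$ for every $\nu$. Apply this once more, conditionally on $\hat\mu$ and with the spaces exchanged. Theorem 4.1 then gives the upper bound.

**Step 2: A layered space.** Now let $n=n_X=n_Y$ be large, and let $m$ be the least odd integer with $m\ge\log^*n$. Fix a large absolute constant $N_0$. For $1\le i\le m$, put
$$
N_i=\lceil\exp(N_{i-1}^{1/3})\rceil,\qquad\epsilon_i=N_{i-1}^{-1/4}.
$$
For $N_0$ large, $\sum_i\epsilon_i\le1/8$ and $N_i^{1/6}\ge\exp(N_{i-1}^{1/6})$. In particular $N_m\ge n^6$.

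Choose an $N_{i-1}\times N_i$ sign matrix $\tau_i$ in which any two distinct rows, and any two distinct columns, have normalized inner product at most $\epsilon_i$ in absolute value. Such a matrix exists, because a random one fails with probability at most $(N_{i-1}^2+N_i^2)\exp(-\sqrt{N_{i-1}}/2)<1$.

Let $\mathcal X=\mathcal Y=\prod_{i=0}^m\{\pm1,\dots,\pm N_i\}$, and let $\mu=\nu$ be uniform. For independent uniform signs $\xi_i$, set $\kappa=\mathbb E[\xi_1\operatorname{sgn}(\xi_1+\dots+\xi_m)]$. Then $\kappa=m^{-1}\mathbb E|\sum_i\xi_i|$, so Khintchine's inequality gives $(2m)^{-1/2}\le\kappa\le m^{-1/2}$. Define
$$
s_i(x,y)=\operatorname{sgn}(x_{i-1}y_i)\,\tau_i(|x_{i-1}|,|y_i|),\qquad h(x)=2\kappa x_0,
$$
$$
K(x,y)=h(y)+\operatorname{sgn}\sum_{i=1}^ms_i(x,y),\qquad G(x,y)=h(y)+\kappa\sum_{i=1}^ms_i(x,y).
$$
For large $n$ we have $|h|\le1$, $|G|\le2\sqrt m$ and $\|G\|^2_{\mu\otimes\mu}\le2$. Put $S(x,y)=K(x,y)+K(y,x)$ and
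$$
d_{\mathcal X}(x,y)=\tfrac34+\tfrac1{16}S(x,y)\qquad(x\ne y).
$$
These values lie in $[\frac12,1]$, so they define a metric.

**Step 3: A telescoping identity.** Let $Z\sim\mu$. For fixed $x$, the signs $s_i(x,Z)$ are uniform and depend on distinct coordinates of $Z$. The same holds for the signs $s_i(Z,x)$. By the definition of $\kappa$, both $(K-G)(x,Z)$ and $(K-G)(Z,x)$ have conditional mean zero given any single coordinate of $Z$.

The rows and columns of $G$ are sums of functions of single coordinates. We may therefore replace $K$ by $G$ inside $S$ in the next expression, after which two terms cancel:
$$
\begin{aligned}
c(x,y)&:=\mathbb E\big[S(x,Z)G(Z,y)-G(x,Z)S(Z,y)\big]\\
&=\mathbb E\big[G(Z,x)G(Z,y)-G(x,Z)G(y,Z)\big].
\end{aligned}
$$

Let $e_i=e_i(x,y)=\operatorname{sgn}(x_iy_i)\,\mathbb I\{|x_i|=|y_i|\}$. By the choice of $\tau_i$,
$$
\big|\mathbb E[s_i(Z,x)s_i(Z,y)]-e_i\big|\le\epsilon_i,\qquad
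\big|\mathbb E[s_i(x,Z)s_i(y,Z)]-e_{i-1}\big|\le\epsilon_i .
$$
The mixed terms vanish by independence, and the remaining sum telescopes:
$$
c(x,y)\le h(x)h(y)-\mathbb Eh(Z)^2+\kappa^2\big(e_m-e_0+\tfrac14\big).
$$
Since $\frac12(h(x)-h(y))^2=2\kappa^2(x_0-y_0)^2\ge\kappa^2(1-e_0)$, we conclude that
$$
c(x,y)\le\tfrac12\big(h(x)^2+h(y)^2\big)-\mathbb Eh(Z)^2+\kappa^2\big(e_m-\tfrac34\big). \tag{10}
$$
Also $\mathbb EG(Z,y)=h(y)$ and $\mathbb EG(x,Z)=0$. Accounting for the zero diagonal of the metric, the function in (4) satisfies
$$
c_G^{\mu,\mu}(x,y)=\tfrac34h(y)+\tfrac1{16}c(x,y)+O(\sqrt m/N_m). \tag{11}
$$

**Step 4: The empirical value.** By Hoeffding's inequality, union bounds and $N_m\ge n^6$, the following hold together with probability $1-o(1)$:

- $|c_G^{\hat\mu,\hat\nu}-c_G^{\mu,\mu}|\le n^{-1/3}$ at all pairs $(X_i,Y_j)$;
- the means of $h$ and $h^2$ under $\hat\mu$ and $\hat\nu$ are within $n^{-1/3}$ of their means under $\mu$;
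- $e_m(X_i,Y_j)=0$ for all $i,j$.

By Markov's inequality, $\|G\|^2_{\hat\mu\otimes\hat\nu}\le8$ with probability at least $3/4$. On the intersection of these events, (4), (10) and (11) show that every $\sigma\in\Pi(\hat\mu,\hat\nu)$ satisfies
$$
\langle G,\Gamma_\sigma\rangle_{\hat\mu\otimes\hat\nu}\le-\tfrac3{64}\kappa^2+O(n^{-1/3})\le-\tfrac1{32}\kappa^2 .
$$
Cauchy–Schwarz gives $\mathcal R(\sigma)\ge2^{-13}\kappa^4$. Thus, for an absolute constant $c_0>0$ and all large $n$,
$$
V(\mu,\mu)=0,\qquad\mathbb P\big(V(\hat\mu,\hat\nu)\ge c_0\alpha(\log^*n)^{-2}\big)\ge\tfrac23. \tag{12}
$$

**Step 5: Arbitrary estimators.** Assume $\alpha>0$. Build the space above for the sample size $N=n^3$, and put $a=c_0\alpha(\log^*N)^{-2}$. We compare two experiments.

In the first, both samples of size $n$ come from $\mu$. In the second, we form two independent empirical measures $\mu',\nu'$ of size $N$ from $\mu$, and draw $n$ points from each. With probability at least $1-n^2/N$, no index is drawn twice in either sample. Given that event, the data have the same law as in the first experiment. The two laws are therefore within $1/n$ in total variation.

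Suppose $\hat V$ had expected error at most $a/8$ for all pairs of measures. By Markov's inequality, the event $\{\hat V\ge a/2\}$ would have probability at most $1/4$ in the first experiment. By (12) and Markov's inequality, it would have probability at least $\frac23\cdot\frac34=\frac12$ in the second. This is impossible for $n>4$. Since $\log^*(n^3)\le\log^*n+1$ for large $n$, the lower bound follows. ∎
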